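# Gaussian Approximation over Intersections of Ellipsoids: The Dimension Threshold for Mode-Specific Change Point Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode-specific change point tests for matrix time series take the largest of many Euclidean row norms. Their existing size guarantee requires a row length $s=o(N^{2/39})$, where $N$ is the sample size. We study how long the rows may be.

We first prove that an intersection of $m$ ellipsoids has Gaussian perimeter $O(\sqrt{\log(em)})$ in every dimension, extending Nazarov's theorem for polytopes. We then consider sums of $N$ i.i.d. $m\times s$ matrices with arbitrary covariance and uniformly sub-exponential standardized row projections. When $\log(em)=o(N^{1/28})$, Gaussian approximation of the largest row norm holds uniformly over these laws if and only if $s\log^2(em)=o(N)$. Deleting the diagonal terms from the squared norms removes every restriction on $s$. Under geometric $\alpha$-mixing and the corresponding tail condition, Gaussian approximation holds for $s$ up to $N$ divided by a power of $\log(mN)$.

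Finally, let the errors also be stationary with well-conditioned rows, and let $\nu$ be the boundary removal parameter. Up to logarithmic factors, the multiplier bootstrap test with a second-order kernel has asymptotically correct size for $s$ up to $\nu^{4/5}$. A trace correction extends this range to $\nu$.

## 1 Introduction

When a matrix time series records demand by location and hour, a structural break often affects a few entire rows or columns. Zhang and Chan (2024) exploit this alignment. They take the Euclidean norm of each row of the CUSUM matrix, maximize over rows and time, and calibrate the maximum by a multiplier bootstrap. Pooling within a row is most useful when rows are long. Their size guarantee, however, needs $N^{7/9}s^{13/3}=o(\nu)$, where $\nu\le N/2$ observations are excluded from the search at each end. Hence it needs $s=o(N^{2/39})$.

The underlying problem is a central limit theorem for the maximum of $m$ Euclidean norms, each of growing dimension $s$. The two extreme cases are well understood. For $s=1$, the number $m$ may be exponentially large (Chernozhukov et al., 2013, 2017, 2026). For one centered ball, the dimension may be as large as $o(N)$ (Fang and Koike, 2024).

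When both grow, the usual method replaces each ball by a polytope (Chernozhukov et al., 2017; Chang et al., 2024; Zhang and Chan, 2024). The logarithm of the number of facets used is at least of order $s$. Even the optimal rectangle bounds need the cube of this logarithm to be $o(N)$, so this route stops at $s=o(N^{1/3})$. The simultaneous confidence sets of Zhilova (2015) have the same cubic restriction.

Koike (2019) and Li et al. (2024) treat maxima of quadratic statistics in regimes where each statistic is itself nearly normal. The recent preprint arXiv:2612.24214 gives anti-concentration bounds for maxima of norms of standardized Gaussian blocks. It traces the question of growing block dimension to Remark 3.1 of Chernozhukov et al. (2017).

This paper makes three contributions.

1. We extend Nazarov's (2003) perimeter bound from half-spaces to arbitrary convex quadratic constraints, with the same optimal order $\sqrt{\log(em)}$. Polytope approximation then becomes unnecessary.
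2. For i.i.d. data with sub-exponential standardized row projections and $\log(em)=o(N^{1/28})$, we find the exact threshold $s\log^2(em)=o(N)$. The only obstruction is the diagonal of the squared norms.
3. We carry the nearly linear range of $s$ over to geometrically $\alpha$-mixing data. For stationary, well-conditioned errors, we obtain it for a trace-corrected change point test as well.

Our focus is the admissible dimension. The convergence rates are not optimized.

Section 2 describes the test. Section 3 gives the approximation theorems, Section 4 applies them, and Section 5 concludes. All proofs are in the Supplementary Material. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The positive constants $c,C$ are absolute unless stated otherwise.

## 2 The matrix change point test statistic

### 2.1 The mode-specific test

We observe $p_1\times p_2$ matrices
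$$X_i=M+\delta\,\mathbb I(i>u)+E_i,\qquad i=1,\dots,N,$$
with centered errors, and test $H_0:\delta=0$. The CUSUM matrix is $\mathbf C_n=\sum_i c_{ni}X_i$, where
$$c_{ni}=-\sqrt{\frac{N-n}{nN}}\quad(i\le n),\qquad c_{ni}=\sqrt{\frac{n}{N(N-n)}}\quad(i>n).$$
Write $\|X\|_{[1,2]}=\max_j|X_{j:}|$ for the largest row norm. The square of Zhang and Chan's row statistic is
$$T=\max_{\nu\le n\le N-\nu}\|\mathbf C_n\|_{[1,2]}^2 .$$
Columns are handled by transposition.

Let $\hat X_{ni}$ be $X_i$ minus the sample mean of whichever of the segments $[1,n]$ and $(n,N]$ contains $i$. Let $e_1,\dots,e_N$ be centered Gaussian multipliers, independent of the data, with $\mathbb Ee_ie_{i'}=\mathcal K((i-i')/l)$ for a kernel $\mathcal K$ and bandwidth $l\ge1$. Their bootstrap statistic is
$$T^*=\max_{\nu\le n\le N-\nu}\|\mathbf C_n^*\|_{[1,2]}^2,\qquad \mathbf C_n^*=\sum_ie_ic_{ni}\hat X_{ni}.$$

### 2.2 A trace-corrected bootstrap

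For a well-conditioned row, the squared norm has mean of order $p_2$ and Gaussian fluctuations of order $\sqrt{p_2}$. Kernel bias therefore matters most in the mean. We correct the mean by setting
$$T^\dagger=\max_{\nu\le n\le N-\nu}\ \max_j\big\{|[\mathbf C_n^*]_{j:}|^2+r_{nj}\big\},$$
$$r_{nj}=\sum_{i,i'}\Big\{\mathbb I(|i-i'|\le l)-\mathcal K\Big(\frac{i-i'}l\Big)\Big\}c_{ni}c_{ni'}\big\langle[\hat X_{ni}]_{j:},[\hat X_{ni'}]_{j:}\big\rangle .$$
For either bootstrap, the p-value $\hat P$ is the fraction of $B$ independent replicates that exceed $T$.

## 3 Gaussian and bootstrap approximations

### 3.1 Intersections of convex quadrics

**Definition 1.** Fix subspaces $V_1,\dots,V_m\subset\mathbb R^d$ of dimension at most $s$. The class $\mathcal Q$ consists of the sets
$$K=\{x:f_j(x)\le0\text{ for all }j\le m\},\qquad f_j(x)=\tfrac12x^\top A_jx+b_j^\top x+f_j(0),$$
where $A_j$ is positive semidefinite with range in $V_j$, and $b_j\in V_j$.

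The constraints may be half-spaces, ellipsoids with any centers, or cylinders over ellipsoids. The subspaces may overlap. Let $\varphi$ be the standard Gaussian density, and let $\Gamma(K)=\int_{\partial K}\varphi\,d\mathcal H^{d-1}$ be the Gaussian perimeter.

**Theorem 1.** For all $d,s,m$ and every $K\in\mathcal Q$,
$$\Gamma(K)\le C\sqrt{\log(em)}.$$

**Remark 1 (Earlier perimeter bounds).** Nazarov proved this bound for half-spaces, where its order is optimal; see also Klivans et al. (2008). Kane (2011) bounded the perimeter of one quadric by a constant, which gives $Cm$ for an intersection. We use Nazarov's disjoint normal rays and Kane's counting of zeros along a random ellipse. The new step is a dimension-free estimate showing that the spreading of the rays offsets the decay of $\varphi$ along them.

### 3.2 Approximation bounds for independent data

Let $Z_1,\dots,Z_N\in\mathbb R^d$ be centered and square integrable. Put $S=\sum_iZ_i$ and $\Xi=\operatorname{Cov}(S)$, and let $G\sim\mathcal N(0,\Xi)$. Define
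$$\rho_N=\sup_{K\in\mathcal Q}|\mathbb P(S\in K)-\mathbb P(G\in K)|.$$

**(Subexp)** $\|v^\top Z_i\|_q\le q\,a_i(v^\top\Xi v)^{1/2}$ for all $i$, all $q\ge2$ and all $v\in\bigcup_jV_j$.

Write $a=\max_ia_i$, and let $D\ge1$ satisfy $\sum_ia_i^2\le D^2$. For a normalized i.i.d. sum one takes $a_i=D/\sqrt N$. The condition places no restriction on the eigenvalues of $\Xi$ or on the dependence between subspaces.

Define the diagonal-free statistics and their Gaussian counterparts by
$$U_j=\sum_{i<i'}Z_i^\top A_jZ_{i'}+b_j^\top S,\qquad U_j^G=f_j(G)-\mathbb Ef_j(G).$$
Let $U^*$ be $U$ computed after multiplying the $Z_i$ by independent random signs. Inequalities between vectors are coordinatewise.

**Theorem 2.** Let the $Z_i$ be independent and satisfy (Subexp). For any $L\ge\log(em)$, put $\varepsilon=DL^2a^{1/7}+e^{-L}$. Then:

(i) $\sup_{t\in\mathbb R^m}|\mathbb P(U\le t)-\mathbb P(U^G\le t)|\le C\varepsilon$;

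(ii) $\sup_{t\in\mathbb R^m}\mathbb E\,|\mathbb P(U^*\le t\mid Z_1,\dots,Z_N)-\mathbb P(U^G\le t)|^2\le C\varepsilon$;

(iii) $\rho_N\le C(DaL\sqrt s+\varepsilon)$.

Parts (i) and (ii) involve neither $s$ nor $d$. The additional term in (iii) gives the exact threshold, including the power of the logarithm.

**Theorem 3.** Fix $D\ge2$. Let $m$ and $s$ depend on $N$, with $\log(em)=o(N^{1/28})$. Let $\mathcal P_N$ be the set of laws of centered $m\times s$ matrices $X$ such that
$$\|\langle v,X_{j:}\rangle\|_q\le Dq\,\|\langle v,X_{j:}\rangle\|_2<\infty\quad\text{for all }v,\ j\text{ and }q\ge2.$$
Let $S=N^{-1/2}\sum_iX_i$ for i.i.d. copies $X_i$. Then
$$\sup_{\mathcal P_N}\ \sup_t\big|\mathbb P(\|S\|_{[1,2]}\le t)-\mathbb P(\|G\|_{[1,2]}\le t)\big|\to0
\quad\Longleftrightarrow\quad s\log^2(em)=o(N).$$
Under this condition $\sup_{\mathcal P_N}\rho_N\to0$ as well, with $V_j$ the coordinate subspace of row $j$.

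**Remark 2 (The counterexample).** The law used for necessity is sub-Gaussian, has independent rows, and has one coordinate of large variance in each row. With identity covariance and $m=1$, the same calculation shows failure when $s\asymp N$.

### 3.3 Dependent data and the bootstrap

**(Mixing)** The $\alpha$-mixing coefficients satisfy $\alpha(r)\le K_1\exp(-K_2r^\gamma)$ for all $r\ge1$, with $K_1,K_2,\gamma>0$.

**Theorem 4.** Under (Subexp) and (Mixing), with $L=\log(emN)$,
$$\rho_N\le C(DL)^C(sa^2)^{1/14},$$
where $C$ depends only on $K_1,K_2,\gamma$. Stationarity is not required.

For $a_i=D/\sqrt N$ with $D$ bounded, this allows $s$ up to $N$ divided by a power of $L$.

Given the data, the multiplier bootstrap is Gaussian. It remains to compare two Gaussian laws.

**Theorem 5.** Let $G$ and $\hat G$ be centered Gaussian vectors with $m$ blocks of length $s$ and covariance blocks $\Xi_{jj'}$ and $\hat\Xi_{jj'}$. Assume $b_0I\preceq\Xi_{jj}\preceq b_0^{-1}I$ for all $j$. For real numbers $r_j$, put
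$$\Delta=s^{-1/2}\max_{j,j'}\big\{\|\hat\Xi_{jj'}-\Xi_{jj'}\|_F+|\operatorname{tr}(\hat\Xi_{jj}-\Xi_{jj})+r_j|\big\}.$$
For every $L\ge\log(em)$ and $t\in\mathbb R^m$,
$$\big|\mathbb P(|\hat G_j|^2+r_j\le t_j\ \forall j)-\mathbb P(|G_j|^2\le t_j\ \forall j)\big|\le CL^2\Delta^{1/5}+e^{-L},$$
where $C$ depends only on $b_0$.

**Remark 3 (Entrywise covariance error).** If all $r_j=0$, then $\Delta\le2\sqrt s\,\|\hat\Xi-\Xi\|_{\max}$. The corresponding bound of Zhang and Chan (2024), which covers all sparsely convex sets, requires $s^3\|\hat\Xi-\Xi\|_{\max}$ to be small.

## 4 Theoretical properties

We return to the test. Put $s=p_2$ and $L=\log(eNp_1p_2)$. Constants in this section depend only on those in the following assumptions.

**Assumption 1.** The sequence $(E_i)$ is stationary and satisfies (Mixing).

**Assumption 2.** $\|\langle v,[E_i]_{j:}\rangle\|_q\le D_0q|v|$ for all $v,j$ and $q\ge2$.

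**Assumption 3.** $N^{-1}\operatorname{Var}\big(\sum_i\langle v,[E_i]_{j:}\rangle\big)\ge b_1|v|^2$ for all $v,j$, with $b_1>0$.

**Assumption 4.** The kernel is even and positive definite, with $|1-\mathcal K(x)|\le K_3x^2$ and $|\mathcal K(x)|\le K_3x^{-2}$.

Assumption 2 is the row condition that Zhang and Chan use for power, with a bounded constant. It is stronger than the entrywise condition that they use for size. Their quadratic spectral kernel satisfies Assumption 4.

**Theorem 6.** Suppose $H_0$ and Assumptions 1–4 hold. Let $\beta_N=s/l^4$ for $T^*$, and let $\beta_N=1/l^4$ for $T^\dagger$. If the errors are serially uncorrelated, one may take $\beta_N=0$ for either. Then
$$\sup_{\alpha_0\in(0,1)}|\mathbb P(\hat P\le\alpha_0)-\alpha_0|\le CL^C\Big(\frac{sl}\nu+\beta_N\Big)^{1/14}+C\sqrt{\frac{\log(eB)}B}.$$

**Corollary 1.** Under these assumptions, there is a constant $C'$ such that the size error tends to zero as $N,B\to\infty$ in each of the following cases.

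| Bootstrap | Bandwidth | Row length |
|---|---|---|
| $T^*$ | $l=\nu^{1/5}$ | $s\le\nu^{4/5}L^{-C'}$ |
| $T^*$, serially uncorrelated errors | $l=1$ | $s\le\nu L^{-C'}$ |
| $T^\dagger$ | $l=L^{C'}$ | $s\le\nu L^{-2C'}$ |

**Remark 4 (Boundary removal).** The requirement $\nu\gg N^{7/9}$ has disappeared. For bounded $s$, it is enough that $\nu$ exceed a fixed power of $L$.

## 5 Discussion

The severe restriction on row length in the earlier theory comes largely from replacing balls by polytopes. Under our tail condition, treating the quadratic constraints directly gives the exact threshold for i.i.d. data. Under mixing it gives that threshold up to logarithms.

Several limitations remain. The exponents $1/14$ and $1/28$ are not expected to be sharp, and for fixed $s$ earlier bounds converge faster. We do not prove that the range $\nu^{4/5}$ is necessary for the uncorrected bootstrap. The top-$s$ component of Zhang and Chan's adaptive test involves $\binom{p_1p_2}{s}$ constraints at each time, and our bounds do not improve its analysis.

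## Supplementary Material

### S1 Proof of Theorem 1

Fix $L\ge\log(em)$ and put $k=\lceil C_0L\rceil$, with $C_0$ a large absolute constant. By adding unused coordinates, assume $d\ge k$. Let $\zeta$ be standard Gaussian in $\mathbb R^d$.

**Regular points.** Consider one convex quadratic $f$. Work in an eigenbasis of $A$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$. Write $v=\nabla f(x)$, so that $v_i=\lambda_ix_i+b_i$.

Put $\theta_i=\lambda_k/\lambda_i$ if $\lambda_i>\lambda_k$, and $\theta_i=1$ otherwise. Define
$$\tau^2=\sum_i\theta_i^2(\lambda_i^2+b_i^2)\ \ge\ k\lambda_k^2+\sum_{i>k}(\lambda_i^2+b_i^2),\tag{S1}$$
$$Q_1=\sum_{i\le k}(x_i^2-1),\qquad Q_2=\sum_i\theta_i^2v_i^2-\tau^2,\qquad Q_3=\sum_{i>k}(x_iv_i-\lambda_i).$$
Call $x$ *regular* for $f$ if $|Q_1|\le k$, $|Q_2|\le\tau^2/2$ and $|Q_3|\le\sqrt k\,\tau$. Neither $\tau$ nor regularity depends on $f(0)$.

**Lemma 1.** (a) Let $\zeta'$ be an independent copy of $\zeta$, and put $\zeta_\phi=\zeta\cos\phi+\zeta'\sin\phi$. With probability at least $1-e^{-2L}$, the point $\zeta_\phi$ is regular for every $\phi$.

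(b) At a regular point, $|v|\ge\tau/\sqrt2$, and for all $t\ge0$,
$$\frac{\varphi(x+tv)}{\varphi(x)}\prod_{i>k}(1+t\lambda_i)\ \ge\ \exp\big(-3\sqrt k\,t|v|-\tfrac32t^2|v|^2\big).\tag{S2}$$

*Proof.* For $Q=\sum_i\{u_i(\zeta_i^2-1)+w_i\zeta_i\}$, Bernstein's inequality gives
$$\mathbb P(|Q|>y)\le2\exp\Big(-c\min\Big\{\frac{y^2}{|u|^2+|w|^2},\frac y{\max_i|u_i|}\Big\}\Big).$$
By (S1), the pair $(|u|^2+|w|^2,\ \max_i|u_i|)$ is bounded for $Q_1,Q_2,Q_3$ respectively by
$$(k,\ 1),\qquad(4\tau^4/k,\ \tau^2/k),\qquad(\tau^2,\ \tau/\sqrt k).$$
If $\tau=0$, then $Q_2=Q_3=0$. So at a fixed $\phi$, each $|Q_r(\zeta_\phi)|$ exceeds one third of its threshold with probability at most $2e^{-ck}$.

The function $\phi\mapsto Q_r(\zeta_\phi)$ is a trigonometric polynomial of degree at most two. By Cauchy–Schwarz and the discrete Parseval identity, its supremum norm is at most $\sqrt5<3$ times its largest absolute value at five equally spaced angles. The total failure probability is therefore at most $30e^{-ck}\le e^{-2L}$. This proves (a).

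For (b), we have $|v|^2\ge\sum_i\theta_i^2v_i^2\ge\tau^2/2$. Hence $\sum_{i>k}\lambda_i^2\le2|v|^2$, and
$$\langle x,v\rangle-\sum_{i>k}\lambda_i=\sum_{i\le k}x_iv_i+Q_3\le\sqrt{2k}\,|v|+\sqrt k\,\tau\le3\sqrt k\,|v|.$$
Now use $\log(1+y)\ge y-y^2/2$ for $y\ge0$. ∎

**The perimeter.** Take $L=\log(em)$ and write $d\sigma=\varphi\,d\mathcal H^{d-1}$. If $K$ has empty interior, it lies in a hyperplane and $\Gamma(K)\le1$.

Otherwise discard the constant $f_j$. Each remaining $f_j$ is negative somewhere, so by convexity $\nabla f_j\ne0$ on $\{f_j=0\}$. Partition $\partial K$ into Borel sets $F_j\subset\{f_j=0\}$. For $x\in F_j$, let $v=\nabla f_j(x)$, and understand regularity with respect to $f_j$.

The point of $K$ nearest to $x+tv$ is $x$. Thus $(x,t)\mapsto x+tv$ is injective on $\partial K\times(0,\infty)$. Its Jacobian is $|v|$ times the determinant of the compression of $I+tA_j$ to $v^\perp$. By eigenvalue interlacing, this is at least $|v|\prod_{i>k}(1+t\lambda_i)$. The area formula and (S2) give
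$$1\ge\sigma(\text{regular part of }\partial K)\int_0^\infty e^{-3\sqrt k\,y-3y^2/2}\,dy .$$
The regular part therefore has measure at most $C\sqrt k$.

Let $I_j$ be the irregular part of $\{f_j=0\}$. Apply the area formula to
$$(\phi,x,y)\mapsto(x\cos\phi-y\sin\phi,\ x\sin\phi+y\cos\phi)$$
on $[0,2\pi)\times I_j\times\mathbb R^d$. Its Jacobian is $|\langle y,v\rangle|/|v|$, so
$$\mathbb E\,\#\{\phi:\zeta_\phi\in I_j\}=\sqrt{8\pi}\,\sigma(I_j).$$
Almost surely, $f_j(\zeta_\phi)$ is a nonzero trigonometric polynomial with at most four zeros. Lemma 1(a) gives $\sigma(I_j)\le e^{-2L}$. Hence $\Gamma(K)\le C\sqrt k+me^{-2L}\le C\sqrt L$. ∎

### S2 Anti-concentration and smoothing

**Lemma 2.** Let $f_1,\dots,f_m$ be nonconstant convex quadratics, and let $L\ge\log(em)$. For $w_j\ge0$, put $K_y=\{f_j\le yw_j\ \forall j\}$. Let $\eta>0$.

(a) If $w_j=\tau_j$, as defined in (S1), then $\mathbb P(\zeta\in K_\eta\setminus K_{-\eta})\le C\eta\sqrt L+e^{-L}$.

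(b) If $w_j=1$ and $\|A_j\|_F^2+|b_j|^2\ge1$ for all $j$, then $\mathbb P(\zeta\in K_\eta\setminus K_{-\eta})\le CL\sqrt\eta+e^{-L}$.

*Proof.* We may assume that some $w_j>0$. Let $F=\max_{j:w_j>0}f_j/w_j$. Since $\{F=y\}\cap K_y\subset\partial K_y$, the coarea formula and Theorem 1 give
$$\mathbb E\big[|\nabla F(\zeta)|\,\mathbb I(\zeta\in K_\eta\setminus K_{-\eta})\big]\le C\eta\sqrt L.\tag{S3}$$
Outside an event of probability $e^{-L}$, the point $\zeta$ is regular for all $f_j$. In case (a) we then have $|\nabla F|\ge1/\sqrt2$, which proves (a).

For (b), let $J(x)$ be the first index attaining the maximum, and put $v(x)=\nabla f_{J(x)}(x)$. This is a subgradient of the convex function $F$. So $x\mapsto x+tv(x)$ is injective for each $t>0$. Changing variables on each set $\{J=j\}$ yields
$$\int\det(I+tA_{J(x)})\,\varphi(x+tv(x))\,dx\le1.\tag{S4}$$

Suppose that $x$ is regular and $|v(x)|\le\epsilon\le1/5$. For the maximizing quadratic, (S1) and $b_i=v_i-\lambda_ix_i$ give
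$$1\le\sqrt k\lambda_1+\Big(\sum_{i\le k}b_i^2\Big)^{1/2}+\tau\le(1+\sqrt2)(\sqrt k\lambda_1+\epsilon).$$
Thus $\lambda_1\ge1/(5\sqrt k)$. Take $t=1/(\epsilon\sqrt k)$. By (S2), the integrand in (S4) at $x$ is at least $e^{-9/2}t\lambda_1\varphi(x)\ge c\varphi(x)/(\epsilon k)$. Therefore
$$\mathbb P(\zeta\text{ regular},\ |v(\zeta)|\le\epsilon)\le CL\epsilon .$$
This bound is trivial for $\epsilon>1/5$. Combine it with (S3) and take $\epsilon=\sqrt\eta$. ∎

**Normal form.** For each $j$, choose vectors in $V_j$ that are orthonormal for the form $v^\top\Xi v$ and span $V_j$ modulo its null directions. By (Subexp), every $Z_i$ is almost surely orthogonal to those null directions. Record the inner products of $Z_i$ with the chosen vectors as block $j$.

We may thus assume that $f_j$ depends only on block $j$, which has dimension at most $s$, and that this block of $S$ has identity covariance. Discard constant $f_j$ and rescale the others so that
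$$\|A_j\|_F^2+|b_j|^2=1.$$
Write $G$ as a linear image of $\zeta$. Each block then lists the coordinates of $\zeta$ along orthonormal vectors, so Lemma 2 applies to the $f_j(G)$.

We repeatedly use two elementary bounds, for $q\ge2$.

- If $\|v^\top w\|_q\le R|v|$ for all $v$ in block $j$, then $\|\,|A_jw|\,\|_q\le R$. This is Minkowski's inequality in an eigenbasis.
- If $q\ge\log m$, then $\|\max_j|\xi_j|\|_q\le e\max_j\|\xi_j\|_q$.

**Smoothing.** Let $\psi$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. For $0<\eta\le1$, set
$$H(y)=\psi\Big(\frac1L\log\sum_je^{Ly_j/\eta}\Big).$$
As in Chernozhukov et al. (2013), differentiation gives
$$\sum_{j_1,\dots,j_r}|\partial_{j_1}\cdots\partial_{j_r}H|\le CL^{r-1}\eta^{-r},\qquad r=1,2,3.\tag{S5}$$
Also $\mathbb I(y\le0)\le H(y)\le\mathbb I(y\le2\eta\mathbf 1)$. Write $f=(f_1,\dots,f_m)$. By Lemma 2(b), every random vector $Y$ satisfies
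$$|\mathbb P(Y\le0)-\mathbb P(f(G)\le0)|\le\max_{z\in\{0,2\eta\mathbf 1\}}|\mathbb EH(Y+z)-\mathbb EH(f(G)+z)|+CL\sqrt\eta+e^{-L}.\tag{S6}$$
All estimates below are uniform in the constant terms of the $f_j$, so we omit $z$.

### S3 Proof of Theorem 2

Assume $\varepsilon\le1$, since otherwise there is nothing to prove.

**Part (i).** We use Lindeberg replacement for multilinear forms, as in Rotar' (1979) for a single form. Let $G_i$ be independent centered Gaussian vectors with the covariances of the $Z_i$, independent of the data. They also satisfy (Subexp), and we take $G=\sum_iG_i$. The function
$$\tilde f_j(y_1,\dots,y_N)=f_j\Big(\sum_iy_i\Big)-\frac12\sum_i\big(y_i^\top A_jy_i-\mathbb EZ_i^\top A_jZ_i\big)$$
is affine in each argument, and $\tilde f_j(Z_1,\dots,Z_N)=U_j+\mathbb Ef_j(G)$.

Replace $Z_i$ by $G_i$, one index at a time. Let $W_i$ be the sum of the other current arguments. The part of $\tilde f_j$ depending on $y_i\in\{Z_i,G_i\}$ is
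$$\xi_{ij}=\langle A_jW_i+b_j,y_i\rangle .$$
Given the other arguments, the vector $(\xi_{ij})_j$ has the same first two moments for both choices of $y_i$.

Bernstein's inequality gives $\|v^\top W_i\|_q\le CqD|v|$ within each block. Conditioning on $W_i$ then gives $\|\xi_{ij}\|_q\le Cq^2Da_i$. With $q=3L$, we obtain $\mathbb E\max_j|\xi_{ij}|^3\le CL^6D^3a_i^3$. Taylor's formula, (S5) and $\sum_ia_i^3\le D^2a$ yield
$$|\mathbb EH(\tilde f(Z_1,\dots,Z_N))-\mathbb EH(\tilde f(G_1,\dots,G_N))|\le CL^8D^5a\,\eta^{-3}.$$

The difference $f_j(G)-\tilde f_j(G_1,\dots,G_N)$ is a centered Gaussian quadratic form with variance at most $C\sum_ia_i^4\le CD^2a^2$. Its $L^q$ norm is thus at most $CqDa$. Replacing $\tilde f(G_1,\dots,G_N)$ by $f(G)$ costs at most $CLDa/\eta$. Apply (S6) with $\eta=L^2(D^5a)^{2/7}\le1$.

**Part (ii).** We use the two-copy argument of Hoeffding (1952). Put $P^*=\mathbb P(U^*\le t\mid Z_1,\dots,Z_N)$ and $P=\mathbb P(U^G\le t)$.

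For independent signs $e_i,e_i'$, the sum of the vectors $(e_iZ_i,e_i'Z_i)$ has covariance $\Xi\oplus\Xi$. Part (i), applied to one copy and then to both, gives
$$|\mathbb EP^*-P|+|\mathbb E(P^*)^2-P^2|\le C\varepsilon .$$
Expanding $\mathbb E(P^*-P)^2$ proves the claim.

**Part (iii).** For independent centered variables and $q\ge2$, Rosenthal's inequality (Pinelis, 1994) states that
$$\Big\|\sum_i\xi_i\Big\|_q\le C\sqrt q\,\Big\|\sum_i\xi_i\Big\|_2+Cq\Big(\sum_i\|\xi_i\|_q^q\Big)^{1/q}.$$
Apply it with $q=4L$ to $\xi_i=(v^\top Z_i)^2-\mathbb E(v^\top Z_i)^2$, for a unit vector $v$ in one block. Since $L^{14}a\le1$, the result is at most
$$CD(\sqrt q\,a+q^3a^{3/2})\le CDa\sqrt L .$$
Sum over the eigenvectors of $A_j$ and use Markov's inequality. With probability at least $1-e^{-L}$, simultaneously in $j$,
$$|f_j(S)-\tilde f_j(Z_1,\dots,Z_N)|\le CDa\sqrt L\operatorname{tr}A_j\le CDaL+CDa\sqrt{sL}\,\tau_j .$$
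The last step uses $\operatorname{tr}A_j\le\sqrt k+\sqrt s\,\tau_j$.

Apply part (i) with the thresholds shifted up and down by these amounts. By Lemma 2(b), removing the first shift costs at most $CL\sqrt{DaL}+e^{-L}\le C\varepsilon$. By Lemma 2(a), removing the second costs at most $CDaL\sqrt s+e^{-L}$. ∎

### S4 Proof of Theorem 3

For sufficiency, use Theorem 2(iii) with $a=D/\sqrt N$, letting $L/\log(em)$ tend to infinity sufficiently slowly.

For necessity, put $L=\log(em)$. Pass to a subsequence on which $sL^2\ge c_0^2N$, with $0<c_0\le1$. Set
$$r=\lfloor c_0^2N/L^2\rfloor-1,\qquad\kappa=\sqrt{\frac r{2N}}\sim\frac{c_0}{\sqrt2L},\qquad\lambda=\frac2{\sqrt L},\qquad\omega^2=\lambda\sqrt{2r}.$$
Let the rows of $X$ be independent copies of
$$(\omega\xi,\ \sqrt{1+\xi}\,Y,\ 0,\dots,0),$$
where $\xi$ is a random sign and $Y\sim\mathcal N(0,I_r)$ is independent of $\xi$. A projection of unit variance has $L^q$ norm at most $\sqrt{1+2q}$, so this law belongs to $\mathcal P_N$.

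Conditioning on the signs shows that
$$\frac{|S_{j:}|^2-r}{\sqrt{2r}}\overset d=\lambda W_j^2+R_j+\kappa W_j+\frac{W_jR_j}{\sqrt N}.\tag{S7}$$
Here $W_j$ is a standardized sum of $N$ signs, $R_j$ is a standardized $\chi_r^2$ variable, and all these variables are independent. For $G$, the last two terms are absent and $W_j$ is standard normal.

The theorem of Komlós et al. (1976) couples a sum of $n$ i.i.d. standardized variables having a finite exponential moment to a $\mathcal N(0,n)$ variable. The error exceeds $C(\log n+y)$ with probability at most $Ce^{-y}$, where $C$ depends only on their law.

We may therefore replace all $W_j,R_j$ by independent standard normal variables and delete the last term in (S7). With probability tending to one, this changes every expression by
$$O\big(\log^{3/2}(mN)/\sqrt r\big)=o(L^{-1/2}).$$
Such changes alter the distribution function of the maximum by $o(1)$. Indeed, given the $W_j$, that maximum has density at most $C\sqrt L$ by Theorem 1 for half-spaces.

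It remains to compare the maxima of $m$ independent copies of $\lambda W^2+R+\kappa W$ and of $\lambda W^2+R$, for independent standard normal $W,R$.

If $m$ is constant along a further subsequence, then $\lambda$ is constant and $\kappa$ has a positive limit. The two limiting laws have different variances. Their distribution functions differ, and so do their $m$th powers. Taking $m=1$ and $\omega=1$, so that $\lambda\to0$, also proves the last claim of Remark 2.

Suppose now that $m\to\infty$. Choose $t$ with $\mathbb P(\lambda W^2+R>t)=1/m$. Restricting to $R>0$ shows that $t\ge(4-o(1))\sqrt L$. Consequently,
$$\mathbb P(\lambda W^2+R>t,\ W^2\le L)\le\mathbb P\big(R>(2-o(1))\sqrt L\big)=o(1/m).$$
Put $\mu=\kappa/(2\lambda)\sim c_0/\sqrt{32L}$. Then $\lambda W^2+\kappa W=\lambda(W+\mu)^2-\lambda\mu^2$, and the shift $\lambda\mu^2=o(L^{-1/2})$ is negligible. A Gaussian change of measure and symmetry give
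$$\mathbb P(\lambda(W+\mu)^2+R>t)=e^{-\mu^2/2}\,\mathbb E\big[\cosh(\mu W)\,\mathbb I(\lambda W^2+R>t)\big]\ge\frac{\cosh(c_0/6)-o(1)}m .$$
At $t$, one maximum has distribution function $e^{-1}+o(1)$. The other has distribution function at most $e^{-\cosh(c_0/6)}+o(1)$. The difference does not vanish. ∎

### S5 Proof of Theorem 4

Use the normal form. Write $x\lesssim y$ for $x\le C(DL)^Cy$, with $C$ depending on the mixing constants. All moment orders below are at most $CL$.

**Moment inequalities.** Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, trivial for $i\le0$, and set $\alpha(0)=1$. For a function $\xi$ of $(Z_n)_{n\ge i}$, McLeish (1975) gives
$$\|\mathbb E(\xi\mid\mathcal F_{i-r})-\mathbb E\xi\|_q\le6\alpha(r)^{1/(2q)}\|\xi\|_{2q}.\tag{S8}$$
In particular, variables separated by a gap $r$ have absolute covariance at most $6\alpha(r)^{1/4}$ times the product of their $L^4$ norms. We call this the *covariance inequality*.

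Suppose that $\xi_i$ is $\mathcal F_i$-measurable and $\|\mathbb E(\xi_i\mid\mathcal F_{i-r})-\mathbb E\xi_i\|_q\le u_i\psi_r$ for all $r\ge0$. Decompose $\xi_i-\mathbb E\xi_i$ into the differences $\mathbb E(\xi_i\mid\mathcal F_{i-r})-\mathbb E(\xi_i\mid\mathcal F_{i-r-1})$. Burkholder's inequality, applied for each $r$, gives
$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_q\le Cq\Big(\sum_r\psi_r\Big)\Big(\sum_iu_i^2\Big)^{1/2}.\tag{S9}$$
Hence, for $v$ in one block and deterministic $t_i$,
$$\Big\|\sum_it_iv^\top Z_i\Big\|_q\lesssim|v|\Big(\sum_it_i^2a_i^2\Big)^{1/2}.\tag{S10}$$

We may assume $sa^2\le1$. The covariance inequality gives $1\le CNa^2$, so $s\le CN$. Let $q$ be the smallest even integer that is at least $3L$. For a sufficiently large constant $C_1$, choose an integer $g\lesssim1$ with $\alpha(g)\le e^{-C_1L^2}$.

**Third derivatives.** Let $(Z_i')$ be a copy of $(Z_i)$, and let $(G_i)$ be a centered Gaussian sequence with the same joint covariance. Take the three sequences independent. Call
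$$x=\sum_i(t_iZ_i+t_i'G_i)$$
a *hybrid* if the coefficients are deterministic and lie in $[0,1]$. For a hybrid $x$ and any $y_i\in\{Z_i,Z_i',G_i\}$, we claim that
$$\|y_i^\top A_jy_{i'}\|_q\lesssim\sqrt s\,a_ia_{i'},\qquad\|\langle\nabla f_j(x),y_i\rangle\|_q\lesssim a_i.\tag{S11}$$
The first bound follows from Hölder's inequality in an eigenbasis, since $\operatorname{tr}A_j\le\sqrt s$.

For the second, the term $b_j^\top y_i$ is covered by (Subexp). By (S10), every subsum $w$ of $x$ satisfies $\|\,|A_jw|\,\|_{4q}\lesssim1$. Conditioning handles $\langle A_jw,y_i\rangle$ when $w$ is independent of $y_i$. Two cases remain.

- Let $y_i=G_i$, and let $w$ be the Gaussian part of $x$. The mean of $\langle A_jw,G_i\rangle$ is at most $C\sqrt s\,aa_i\le Ca_i$ in absolute value, by the covariance inequality. By Wick's formula, its variance is at most $2\operatorname{tr}\{A_j\operatorname{Cov}(w)A_j\operatorname{Cov}(G_i)\}\lesssim a_i^2$. Gaussian hypercontractivity gives the claim.

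- Let $y_i=Z_i$. The summands $Z_n$ with $|n-i|\le g$ contribute $\lesssim\sqrt s\,aa_i\le a_i$. Let $w$ be the remaining past sum, or the remaining future sum. Expand $\mathbb E\langle A_jw,Z_i\rangle^q$ into at most $s^q$ products and apply the covariance inequality to each. The result differs from $\mathbb E\langle A_jw,Z_i'\rangle^q$ by at most
$$6s^q\alpha(g)^{1/4}\big(4qa_i\,\|\,|A_jw|\,\|_{4q}\big)^q.$$
Since $s^q\alpha(g)^{1/4}\le1$, the claim follows.

Set $h=H\circ f$. The chain rule, (S5), (S11) and Hölder's inequality give
$$\mathbb E\big|\nabla^3h(x)[y_{i_1},y_{i_2},y_{i_3}]\big|\lesssim\eta^{-3}\sqrt s\,a_{i_1}a_{i_2}a_{i_3}.\tag{S12}$$
Each entry of $\nabla h(x)$ and $\nabla^2h(x)$ has $L^4$ norm $\lesssim\eta^{-2}$.

**Replacement.** We use a one-sided expansion in the spirit of Rio (1995). Put
$$W_n=\sum_{i<n}Z_i+\sum_{i>n}G_i,\qquad\mathsf B_n=\mathbb E\nabla^2h(W_n),\qquad\Sigma_{in}=\mathbb EZ_iZ_n^\top.$$
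Then
$$\mathbb Eh(S)-\mathbb Eh(G)=\sum_n\{\mathbb Eh(W_n+Z_n)-\mathbb Eh(W_n+G_n)\}.$$
Write $\approx$ for equality up to the following two kinds of error.

1. Terms of the form (S12), with all indices within $2g$ of $n$. There are $\lesssim1$ of these for each $n$. Their total is $\lesssim\eta^{-3}\sqrt s\sum_ia_i^3\lesssim\eta^{-3}\sqrt s\,a$.
2. Errors from the covariance inequality across a gap of at least $g$. There are $O(N^2)$ of these in all, each $\lesssim(ms)^2\eta^{-2}\alpha(g)^{1/4}$. Their total is $\lesssim\eta^{-2}a$.

Let $W_n^-$ and $W_n^{--}$ be $W_n$ with the $Z_i$ removed for $n-g\le i<n$ and for $n-2g\le i<n$, respectively. In
$$\mathbb Eh(W_n+Z_n)-\mathbb Eh(W_n)=\int_0^1\mathbb E\langle\nabla h(W_n+tZ_n),Z_n\rangle\,dt,$$
expand the gradient about $W_n^-$ with an integral remainder. The leading term is an error of the second kind.

The remainder consists of Hessians applied to pairs $(Z_i,Z_n)$ with $n-g\le i\le n$. Move their base point to $W_n^{--}$, which is an error of the first kind. Factor the expectation, which is an error of the second kind. Finally, move the base point to $W_n$. This is again of the first kind, because $\Sigma_{in}=\mathbb EZ_i'Z_n'^\top$. We obtain
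$$\mathbb Eh(W_n+Z_n)-\mathbb Eh(W_n)\approx\Big\langle\mathsf B_n,\ \tfrac12\Sigma_{nn}+\sum_{n-g\le i<n}\Sigma_{in}\Big\rangle.$$

Gaussian integration by parts gives
$$\begin{aligned}
\mathbb Eh(W_n+G_n)-\mathbb Eh(W_n)&=\int_0^1\Big\langle\mathbb E\nabla^2h(W_n+tG_n),\ t\Sigma_{nn}+\sum_{i>n}\Sigma_{ni}\Big\rangle dt\\
&\approx\Big\langle\mathsf B_n,\ \tfrac12\Sigma_{nn}+\sum_{n<i\le n+g}\Sigma_{ni}\Big\rangle.
\end{aligned}$$
Subtract and sum over $n$. What remains is $\sum_{0<n-i\le g}\langle\mathsf B_n-\mathsf B_i,\Sigma_{in}\rangle$. Interpolating from $W_i$ to $W_n$ shows that this also consists of errors of the first kind.

Thus $|\mathbb Eh(S)-\mathbb Eh(G)|\lesssim\eta^{-3}\sqrt s\,a$. Apply (S6) with $\eta=(sa^2)^{1/7}$, and note that $e^{-L}\le Ca^2$. ∎

### S6 Proof of Theorem 5

Assume $0<\Delta\le1$, and take $G$ and $\hat G$ independent. The case $\Delta=0$ is immediate. Put $R=\hat\Xi-\Xi$. For $z\in[0,1]$, let
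$$W=\sqrt z\,\hat G+\sqrt{1-z}\,G,\qquad Y_j=(|W_j|^2+zr_j-t_j)/\sqrt s .$$
Gaussian integration by parts gives
$$\frac d{dz}\mathbb EH(Y)=\sum_j\mathbb E\,\partial_jH(Y)\,\frac{\operatorname{tr}R_{jj}+r_j}{\sqrt s}+\frac2s\sum_{j,j'}\mathbb E\big[\partial_j\partial_{j'}H(Y)\,W_j^\top R_{jj'}W_{j'}\big].$$

The matrix $\Omega_j=\operatorname{Cov}(W_j)$ satisfies $\|\Omega_j\|_F\le C\sqrt s$. Let $\|\cdot\|_*$ denote the trace norm. A singular value decomposition and Hölder's inequality for Schatten norms give
$$\begin{aligned}
\|W_j^\top R_{jj'}W_{j'}\|_q&\le Cq\|\Omega_j^{1/2}R_{jj'}\Omega_{j'}^{1/2}\|_*\\
&\le Cq\|\Omega_j\|_F^{1/2}\|R_{jj'}\|_F\|\Omega_{j'}\|_F^{1/2}\le Cqs\Delta .
\end{aligned}$$
With $q=2L$, (S5) bounds the derivative by $CL^2\Delta\eta^{-2}$.

As a function of $\zeta$, the quadratic $|G_j|^2/\sqrt s$ has a Hessian of Frobenius norm at least $2b_0$. So (S6) holds with a constant depending on $b_0$. Take $\eta=\Delta^{2/5}$. ∎

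### S7 Proofs of Theorem 6 and Corollary 1

By enlarging $C$ in the theorem, we may assume that $sl\le\nu$, that $\beta_N\le1$, and that $\nu$ exceeds a large constant. In the case $\beta_N=l^{-4}$, we may also assume $l\ge C_2L^{1/\gamma}$ for a large constant $C_2$. Here $\lesssim$ hides a factor $CL^C$.

**Gaussian approximation.** Let $Z_i=(c_{ni}[E_i]_{j:})_{n,j}$, with one block for each pair $(n,j)$. Under $H_0$, the blocks of $S$ are the rows of the CUSUM matrices.

We have $\sum_ic_{ni}^2=1$. Extended by zero, $i\mapsto c_{ni}$ has three jumps and is bounded by $\nu^{-1/2}$. Therefore
$$\Big|1-\sum_ic_{ni}c_{n,i+h}\Big|=\frac12\sum_{i\in\mathbb Z}(c_{n,i+h}-c_{ni})^2\le\frac{C|h|}\nu .$$
By stationarity and the covariance inequality, the variance of a unit projection of a block differs by $O(1/\nu)$ from the variance in Assumption 3. So the diagonal blocks of $\Xi$ have eigenvalues in $[b_1/2,C]$.

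Condition (Subexp) now holds with
$$a_i=C\max\{\nu,\min(i,N+1-i)\}^{-1/2},\qquad D^2\le C\log(eN).$$
Theorem 4 gives a Gaussian approximation error $\lesssim(s/\nu)^{1/14}$.

**Covariance estimation.** Let $\hat Z_i=(c_{ni}[\hat X_{ni}]_{j:})_{n,j}$. For symmetric weights with $|w_h|\le1$ and $\sum_h|w_h|\le Cl$, put
$$\hat\Xi(w)=\sum_{i,i'}w_{i-i'}\hat Z_i\hat Z_{i'}^\top,\qquad\Xi(w)=\sum_{i,i'}w_{i-i'}\mathbb EZ_iZ_{i'}^\top .$$
We claim that each entry of $\hat\Xi(w)-\Xi(w)$ has $L^q$ norm $\lesssim\sqrt{l/\nu}$, where $q=4L$.

By (S10), every entry of a segment mean of the errors has $L^{2q}$ norm $\lesssim\nu^{-1/2}$. Also,
$$\sum_i|w_{i-i'}c_{ni}|\le Cl\nu^{-1/2},\qquad\sum_{i,i'}|w_{i-i'}c_{ni}c_{n'i'}|\le Cl.$$
Another application of (S10) shows that replacing $\hat Z_i$ by $Z_i$ changes each entry by $\lesssim l/\nu$ in $L^q$.

For two coordinates $z_i,z_i'$ of $Z_i$, it remains to bound the centered sum of
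$$\xi_i=z_i\sum_{h\ge0}w_hz'_{i-h},$$
and the analogous sum with the coordinates exchanged and $h\ge1$. By (S10), the inner sum over any set of lags has $L^{4q}$ norm $\lesssim\sqrt{l/\nu}$.

For $r\ge0$, split the lags at $r'=\lceil r/2\rceil$. For $h<r'$, apply (S8) to the product. For $h\ge r'$, condition first on $\mathcal F_{i-r'}$, and apply Hölder's inequality and (S8) to $z_i$. This gives
$$\|\mathbb E(\xi_i\mid\mathcal F_{i-r})-\mathbb E\xi_i\|_q\lesssim|c_{ni}|\sqrt{l/\nu}\ \alpha(\lfloor r/2\rfloor)^{1/(4q)}.$$
Now (S9) proves the claim. By Markov's inequality, with probability at least $1-1/N$, all entries satisfy this bound for both
$$w_h=\mathcal K(h/l)\quad\text{and}\quad w_h^0=\mathbb I(|h|\le l).$$

**Bias.** Apply the covariance inequality to projections of two rows. Each block of $\Xi(w)-\Xi$ has operator norm at most
$$C\sum_h|1-w_h|\,\alpha(|h|)^{1/4}\le Cl^{-2}.$$
For $w^0$, the bound is $Ce^{-cl^\gamma}$. Both biases vanish when the errors are serially uncorrelated.

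Apply Theorem 5 conditionally on the data, with $\hat\Xi=\hat\Xi(w)$. For $T^*$, we get $\Delta\lesssim\sqrt{sl/\nu}+\sqrt s\,l^{-2}$.

For $T^\dagger$, the offsets $r_{nj}$ replace each block trace of $\hat\Xi(w)$ by that of $\hat\Xi(w^0)$. Hence
$$\Delta\lesssim\sqrt{sl/\nu}+l^{-2}+\sqrt s\,e^{-cl^\gamma}\lesssim\sqrt{sl/\nu}+l^{-2}.$$
In every case, $\Delta\lesssim(sl/\nu+\beta_N)^{1/2}$.

**The p-value.** Let $F$ be the continuous distribution function of the largest squared block norm of $G$, and put $\eta_N=CL^C(sl/\nu+\beta_N)^{1/14}$. The law of $T$ is within $\eta_N$ of $F$ in Kolmogorov distance. So $F(T)$ is within the same distance of a uniform variable.

By Theorem 5 and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$|\hat P-\{1-F(T)\}|\le\eta_N+\sqrt{\log(eB)/B}$$
with probability at least $1-1/N-1/B$. This proves Theorem 6. Corollary 1 follows by taking $C'=14C+1$. ∎
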